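\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title[Parabolic equations with monomial degeneracy]{Null controllability of $n$-dimensional parabolic equations with monomial degeneracy: a sharp criterion for controls near a vertex}
\author{Claude}
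\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\partial_tz-\Div(A\nabla z)=\mathbf 1_\omega f$ on $(0,1)^n$ with the Friedrichs boundary conditions, where $A$ is diagonal with entries $\prod_jx_j^{\alpha_{ij}}$, $\alpha_{ij}\ge0$, $\alpha_{ii}<2$. For $\omega=(0,d)^n$ with any $0<d<1$, we prove that the equation is null controllable in every time if and only if $(2I-\alpha)^{-1}$ exists, has nonnegative entries and is strictly diagonally dominant by rows. The same matrix gives the exact exponent of the cost of fast controls. Under this condition, every set of positive measure is a control region if $n\le2$. This remains true in all dimensions for two explicit families of exponents and their direct sums. In particular it holds for $\partial_t-y^{\alpha_2}\partial_{xx}-x^{\alpha_1}\partial_{yy}$ whenever $0\le\alpha_1,\alpha_2<2$. The proofs use complex deformations of the cube in place of Carleman estimates.
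\end{abstract}

\maketitle

\section{Introduction}

Whether a degenerate parabolic equation can be driven to zero depends on how fast its diffusion vanishes. For $\partial_t-\partial_x(x^a\partial_x)$ with an interior control, the threshold is $a=2$ \cite{CMV08}. Extensions to degeneracy in the normal direction in the plane are in \cite{CMV16}, and a spectral inequality is in \cite{BP}. For the Grushin operator $\partial_t-\partial_{xx}-|x|^{a}\partial_{yy}$ the threshold is again $a=2$ \cite{BCG}, whereas for $\partial_t-\Div(y^a\nabla)$ it is $a=1$ \cite{YGZ,YGSZ}. Liu and Wu \cite{LW} recently found the sharp spectral inequality for matrices $r^aB(x)$, where $B$ is Lipschitz and elliptic and $r$ is the distance to a $C^2$ boundary or to one side of a square. In all these works the degeneracy takes place on one smooth hypersurface. Two degenerate sides meet in \cite{AAF}, but there the operator is a sum of one-dimensional operators.

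Wu, Hu, Sun and Yang \cite{WHSY} considered
\begin{equation}\label{eq}
\partial_tz-\Div(A\nabla z)=\mathbf 1_\omega f\ \mbox{ in }\Omega\times(0,T),\qquad z(0)=z_0,
\end{equation}
on Lipschitz domains of any dimension, allowing all eigenvalues of $A$ to degenerate. They proved null controllability when $\omega$ covers the whole degenerate boundary and the whole nonsmooth boundary, and they pointed to this requirement as the price of their method. Their examples, on the square and on the four-dimensional cube, are
\begin{equation}\label{their}
\diag(x_2^{\alpha_2},x_1^{\alpha_1}),\qquad \diag(x_1^{\alpha_1},x_2^{\alpha_2}),\qquad \diag(x_2^{\alpha_2},x_1^{\alpha_1},x_3^{\alpha_3},x_4^{\alpha_4}),
\end{equation}
with exponents in $(0,2)$. In the first one, two Grushin degeneracies cross at a corner and neither variable can be separated.

We ask when the control can leave the degenerate boundary uncovered. We consider the natural class containing \eqref{their}, namely diagonal matrices on $(0,1)^n$ with entries $\prod_jx_j^{\alpha_{ij}}$, where $\alpha_{ij}\ge0$ and $\alpha_{ii}<2$. The boundary conditions are those of the Friedrichs extension. The results are the following.
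\begin{itemize}
\item[(1)] For a control in a neighborhood $(0,d)^n$, $0<d<1$, of a single vertex, we give a complete classification in every dimension. Null controllability holds in every time exactly when $(2I-\alpha)^{-1}$ exists, is nonnegative and is strictly diagonally dominant by rows.
\item[(2)] Under this condition we determine the exponent with which the cost of the control blows up as $T\to0$.
\item[(3)] Under the same condition, any set of positive measure is a control region if $n\le2$. This also holds for two families of exponents in every dimension and for their direct sums. All three matrices in \eqref{their} are included, for all exponents in $(0,2)$.
\item[(4)] For $n\ge3$ the criterion cannot be checked one face at a time. For instance, $\partial_t-x_2^a\partial_{11}-x_3^a\partial_{22}-x_1^a\partial_{33}$ is null controllable from $(0,d)^3$ in every time if and only if $a<\sqrt5-1$, although each face alone would allow $a<2$.
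\end{itemize}
The three thresholds recalled above agree with the criterion in (1). For a general exponent matrix with $n\ge3$, we do not prove that the criterion suffices for an arbitrary interior control region; see Remark \ref{open}.

We now describe the method. Hardy inequalities show that a sum of eigenfunctions keeps most of its mass at a controlled distance from the faces. A multiplier for the associated wave equation then moves a fixed part of this mass away from the vertex. To cross the remaining layer, we continue eigenfunctions holomorphically by rotating the coordinates in the complex plane. After a suitable change of phase the rotated operator stays elliptic up to large angles, and the continuation is of exponential type in suitable powers of the coordinates. A harmonic measure estimate finishes the argument. No boundary trace is used.

Several ingredients have earlier sources. Complex dilations and distortions come from spectral theory \cite{AC,Hu}, and our construction of the continuation adapts Angenent's parameter trick \cite{An}. Holomorphic extension was used for spectral inequalities in \cite{AEWZ,LM}. The multiplier is a version of the Rellich--Morawetz identity. The lower bounds use Gaussian wave packets, as in Koenig's work \cite{Ko}.

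Section 2 states the results and gives examples. Section 3 contains well-posedness, the algebraic lemmas and the Hardy inequalities. Section 4 develops the estimates on complex contours and proves Theorems \ref{TH1}--\ref{TH3}.

\section{Main results}

\subsection{General monomial form}

The following assumption is in force throughout.

\begin{assumption}\label{assume}
$\Omega=(0,1)^n$ and $A=\diag(a_1,\dots,a_n)$, where
\[
a_i(x)=\prod_{j=1}^nx_j^{\alpha_{ij}},\qquad \alpha_{ij}\ge0,\qquad \alpha_{ii}<2 .
\]
\end{assumption}

Write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and put $q(u)=\int_\Omega A\nabla u\cdot\nabla\bar u\,dx$. Let $V$ be the completion of $C_0^\infty(\Omega)$ for the norm $(\|u\|^2+q(u))^{1/2}$. This is the space $\mathcal H_0^1(\Omega)$ of \cite{WHSY}. Let $\cA=-\Div(A\nabla\,\cdot\,)$ be the nonnegative self-adjoint operator associated with $q$ on $V$. We understand \eqref{eq} as $\partial_tz+\cA z=\mathbf 1_\omega f$. This encodes the usual boundary conditions: zero flux on the faces $x_i=0$ with $\alpha_{ii}\ge1$, and the Dirichlet condition elsewhere.

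The cost $C_T\in[0,\infty]$ is the least constant such that every $z_0\in L^2(\Omega)$ can be driven to $z(T)=0$ with $\|f\|_{L^2(\omega\times(0,T))}\le C_T\|z_0\|$. Null controllability in time $T$ is equivalent to $C_T<\infty$.

Set $M=2I-\alpha$ and
\begin{equation}\label{kappa}
\kappa=\sup\Big\{1+\tfrac12(\alpha v)_i:\ 1\le i\le n,\ v\in[0,\infty)^n,\ v_i=0,\ (Mv)_j\le2\ \mbox{for all }j\Big\}.
\end{equation}
Thus $1\le\kappa\le\infty$. Our criterion is
\begin{equation}\tag{D}\label{D}
N=M^{-1}\mbox{ exists},\qquad N_{ij}\ge0\ \mbox{ for all }i,j,\qquad N_{ii}>\sum_{j\ne i}N_{ij}\ \mbox{ for all }i .
\end{equation}

\begin{proposition}\label{alg}
Condition \eqref{D} holds if and only if $\kappa<2$. In that case $\kappa=\max_i\kappa_i$, where $\kappa_i=N_{ii}^{-1}\sum_jN_{ij}$.
\end{proposition}

Let $E_\lambda$ be the spectral subspace of $\cA$ for $[0,\lambda]$. For $0<\sigma<2$ we consider the estimates
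\begin{align}
\|u\|&\le \exp\big(C\lambda^{\sigma/2}\big)\|u\|_{L^2(\omega)} &&\mbox{for all }\lambda\ge1,\ u\in E_\lambda,\label{spec}\\
C_T&\le\exp\big(CT^{-\sigma/(2-\sigma)}\big) &&\mbox{for all }0<T\le1,\label{cost}
\end{align}
with $C=C(\alpha,\omega,\sigma)$. We say that a measurable set $\omega\subset\Omega$ \emph{touches the axes} if, for every $k$, it contains $\Omega\cap B(t_ke_k,\epsilon)$ for some $t_k\in[0,1]$ and $\epsilon>0$. Here $e_k$ is the $k$-th unit vector. Every cube $(0,d)^n$ touches the axes.

\begin{theorem}\label{TH1}
Assume \eqref{D} and let $\omega$ touch the axes. Then \eqref{spec} and \eqref{cost} hold for every $\sigma\in(\kappa,2)$.
\end{theorem}

For the next theorem put $\beta_j=\max_{i\ne j}\alpha_{ij}$, with $\beta_1=0$ if $n=1$. This is the highest order of tangential degeneracy on the face $x_j=0$. We single out two types of exponent matrices.
\begin{itemize}
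\item[(a)] $\alpha_{ij}=\beta_j$ whenever $i\ne j$. Every matrix with $n\le2$ is of this type.
\item[(b)] $\alpha_{jj}\ne1$ for all $j$, and there is an index $k$ with $\beta_k=0$ and $\alpha_{kj}=\beta_j$ for all $j\ne k$.
\end{itemize}
Under \eqref{D} we also set
\[
w_i=2\sum_jN_{ij},\qquad \kappa^*=1+\frac12\sum_j\beta_jw_j .
\]
Then $(Mw)_i=2$ for all $i$, and we shall see that $\kappa\le\kappa^*$.

\begin{theorem}\label{TH2}
Assume \eqref{D} and let $\omega\subset\Omega$ be any measurable set of positive measure.
\begin{itemize}
\item[(i)] Suppose that, after renumbering the variables, $\alpha$ is block diagonal and each block is a matrix of type {\rm(a)} or {\rm(b)}. Then \eqref{spec} and \eqref{cost} hold for every $\sigma\in(\kappa,2)$.
\item[(ii)] Suppose that $\alpha_{jj}\ne1$ for all $j$ and that $\kappa^*<2$. Then \eqref{spec} and \eqref{cost} hold for every $\sigma\in(\kappa^*,2)$.
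\end{itemize}
\end{theorem}

The converse holds for all matrices in Assumption \ref{assume}.

\begin{theorem}\label{TH3}
Let $\omega\subset(0,d)^n$ be measurable, with $d<1$.
\begin{itemize}
\item[(i)] If $\kappa>2$, then \eqref{eq} is not null controllable in any time.
\item[(ii)] If $\kappa=2$, then \eqref{eq} is not null controllable in small time.
\item[(iii)] If $\kappa<2$, then $C_T\ge\exp(cT^{-\kappa/(2-\kappa)})$ for some $c>0$ and all small $T$.
\end{itemize}
\end{theorem}

Together these statements give the classification.

\begin{corollary}\label{cor}
Let $\omega\subset(0,d)^n$ have positive measure, with $d<1$. Suppose that $\omega$ touches the axes, or that $\alpha$ has the block form of Theorem \ref{TH2}{\rm(i)}. Then \eqref{eq} is null controllable in every time if and only if \eqref{D} holds. In that case
\[
\lim_{T\to0}\frac{\log\log C_T}{\log(1/T)}=\frac{\kappa}{2-\kappa}.
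\]
\end{corollary}

\begin{remark}\label{open}
By Theorem \ref{TH3} and Lemma \ref{LR} below, \eqref{spec} fails for $\sigma<\kappa$ when $\omega\subset(0,d)^n$, $d<1$. We do not reach the endpoint $\sigma=\kappa$, which \cite{LW} obtains for isotropic degeneracy on one side of the square. For $n\ge3$ and matrices not covered by Theorem \ref{TH2}, we do not know whether \eqref{D} gives null controllability from every open set. The Neumann realization considered in \cite{WHSY} is not treated here.
\end{remark}

\subsection{Specific examples}

\noindent{\bf Example 1}. For $n=2$, formula \eqref{kappa} gives
\[
\kappa=1+\max\Big\{\frac{\alpha_{21}}{2-\alpha_{11}},\frac{\alpha_{12}}{2-\alpha_{22}}\Big\}.
\]

\begin{proposition}
Let $n=2$ and let $\omega\Subset\Omega$ have positive measure. Then \eqref{eq} is null controllable in every time if and only if $\alpha_{11}+\alpha_{21}<2$ and $\alpha_{12}+\alpha_{22}<2$.
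\end{proposition}

For the first matrix in \eqref{their}, the condition is $a:=\max(\alpha_1,\alpha_2)<2$, and the exponent of the cost is $(2+a)/(2-a)$. The third matrix in \eqref{their} has blocks of sizes $2,1,1$. By Theorem \ref{TH2}(i), the corresponding equation is also null controllable in every time from every set of positive measure.

\medskip
\noindent{\bf Example 2}. Let $A=\diag(1,x_1^a,x_1^bx_2^c)$ with $b\ge a\ge0$ and $c\ge0$. This matrix is of type (b), and $\kappa=1+\frac b2+\frac c2(1+\frac a2)$.

\begin{proposition}
For this matrix and any $\omega\Subset\Omega$ of positive measure, \eqref{eq} is null controllable in every time if and only if $b+c(1+a/2)<2$.
\end{proposition}

\noindent{\bf Example 3}. Let $n\ge2$ and $A=\diag(x_2^{2\gamma},\dots,x_n^{2\gamma},x_1^{2\gamma})$. Then $\alpha=2\gamma P$, where $P$ is a cyclic permutation matrix. Condition \eqref{D} fails for $\gamma\ge1$. For $\gamma<1$ we have $N=\frac12(1-\gamma^n)^{-1}\sum_{k=0}^{n-1}\gamma^kP^k$.

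\begin{proposition}
For this matrix and $\omega=(0,d)^n$, $0<d<1$, equation \eqref{eq} is null controllable in every time if and only if $\gamma+\gamma^2+\dots+\gamma^{n-1}<1$.
\end{proposition}

For $n=3$ this is the condition $2\gamma<\sqrt5-1$ from the introduction.

\section{Well-posedness and auxiliary results}

Since $\cA$ is self-adjoint and nonnegative, \eqref{eq} has a unique solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;V)$ for all square integrable data. By duality, $C_T$ is the best constant in
\begin{equation}\label{obs}
\|e^{-T\cA}u\|^2\le C_T^2\int_0^T\|e^{-t\cA}u\|_{L^2(\omega)}^2\,dt,\qquad u\in L^2(\Omega).
\end{equation}

\begin{proof}[Proof of Proposition \ref{alg}]
By the Neumann series and the Perron--Frobenius theorem, $M$ has a nonnegative inverse exactly when the spectral radius of $\alpha$ is less than $2$. This property passes to principal submatrices.

Suppose that it holds. If $(i,v)$ is allowed in \eqref{kappa}, then $(Mv)_i=-(\alpha v)_i$, and so
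\[
0=v_i=\sum_jN_{ij}(Mv)_j\le-N_{ii}(\alpha v)_i+2\sum_{j\ne i}N_{ij}.
\]
Equality holds for the vector with $v_i=0$ and $(Mv)_j=2$ for $j\ne i$, which is nonnegative. Hence $\kappa=\max\kappa_i$, and $\kappa<2$ is equivalent to \eqref{D}.

Otherwise \eqref{D} fails, and we must show that $\kappa\ge2$. Let $S$ be a minimal set of indices such that the principal submatrix $\alpha_S$ has spectral radius at least $2$. Then $|S|\ge2$, since $\alpha_{ii}<2$. A nonnegative left Perron vector $\ell$ of $\alpha_S$ has positive entries, because its support would otherwise contradict minimality. Choose $i\in S$ with $\ell_i$ least. By minimality again, there is $v\ge0$ supported in $S\setminus\{i\}$ with $(Mv)_j=2$ on that set. The pair $(i,v)$ is allowed in \eqref{kappa}, and
\[
0\ge\sum_{j\in S}\ell_j(Mv)_j=2\sum_{j\in S\setminus\{i\}}\ell_j-\ell_i(\alpha v)_i .
\]
Thus $(\alpha v)_i\ge2$ and $\kappa\ge2$.
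\end{proof}

From now on we assume \eqref{D}, except in Section \ref{neg}. Put $p_k=1+\frac12(\beta_k-\alpha_{kk})>0$. We have $N_{kk}M_{kk}\ge1$, since the off-diagonal entries of $M$ are nonpositive. Together with $(Mw)_k=2$, this gives
\begin{equation}\label{ident}
\kappa_k=\frac{w_k}{2N_{kk}}\le p_kw_k,\qquad p_kw_k+\frac12\sum_{j\ne k}(\beta_j-\alpha_{kj})w_j=\kappa^* .
\end{equation}
In particular $\kappa\le\kappa^*$. For a matrix of type (b) and its index $k$, we have $N_{kk}M_{kk}=1$ and $p_k=M_{kk}/2$. Hence $\kappa_k=\kappa^*$, so that
\begin{equation}\label{typeb}
\kappa=\kappa^*\quad\mbox{for matrices of type (b)}.
\end{equation}

Define
\[
\rho_i=x_ia_i^{-1/2},\qquad r_i=(1-x_i)\rho_i,\qquad h=\max_i\rho_i^{-1}.
\]
Since $\rho_i^2=\prod_jx_j^{M_{ij}}$, we have $x_i=\prod_j\rho_j^{2N_{ij}}$. As $N\ge0$, it follows that
\begin{equation}\label{point}
x_i\ge h^{-w_i},\qquad h\ge1,\qquad r_i\le\rho_i\le x_i^{\kappa_i/w_i}h^{\kappa_i-1}.
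\end{equation}

Fix $\theta\in(\kappa-1,1)$. For $\lambda\ge1$ put
\[
H=K_0\lambda^{1/(2\theta)},\qquad G=\{x\in\Omega:\ h\le H,\ \ 1-x_i\ge H^{-\kappa_i}\mbox{ for all }i\}.
\]
The constant $K_0\ge2$ will be fixed in Lemma \ref{rellich}. Note that $\sqrt\lambda\le H^\theta\le H$.

\begin{lemma}\label{hardy}
For $u\in V$, with $C$ independent of $\lambda$ and $K_0$,
\begin{gather}
\|h^\theta u\|^2+\|\mathbf 1_{\{x_i>1/2\}}u/r_i\|^2\le Cq(u),\qquad \|u/r_i\|^2\le Cq(u)\ \mbox{ if }\alpha_{ii}\ne1,\label{H1}\\
\|h^{\kappa_i-1}u\|\le CH^{\kappa_i-1}\big(\|u\|+\lambda^{-1/2}q(u)^{1/2}\big),\label{H2}\\
\|u\|_{L^2(\Omega\setminus G)}^2\le CH^{-2\theta}q(u).\label{H3}
\end{gather}
Moreover $\cA$ has compact resolvent and positive first eigenvalue.
\end{lemma}

\begin{proof}
For $\varphi\in C_0^\infty(0,1)$ and $p\ne1$, Hardy's inequalities read
\[
\int_0^1x^{p-2}|\varphi|^2\le\frac4{(p-1)^2}\int_0^1x^p|\varphi'|^2,\qquad \int_{1/2}^1\frac{|\varphi|^2}{(1-x)^2}\le4\int_{1/2}^1|\varphi'|^2 .
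\]
Applied in the variable $x_i$, they give the bounds involving $r_i$. With $p=\alpha_{ii}+2\epsilon\ne1$ they also give $\|x_i^\epsilon u/\rho_i\|^2\le Cq(u)$. Where $h=1/\rho_i$, we have $x_i^\epsilon/\rho_i\ge h^{1-\epsilon w_i}\ge h^\theta$ for small $\epsilon>0$. This proves \eqref{H1}.

The inequality $h^{\kappa_i-1}\le H^{\kappa_i-1}(1+(h/H)^\theta)$ gives \eqref{H2}. At a point outside $G$, either $h>H$, or \eqref{point} shows that $x_i>1/2$ and $r_i<1/H$ for some $i$. So \eqref{H3} follows from \eqref{H1}. Finally, $G$ is compact in $\Omega$ by \eqref{point}. Hence \eqref{H3} and Rellich's theorem show that $V\subset L^2(\Omega)$ is compact, and \eqref{H1} gives $\|u\|^2\le Cq(u)$.
\end{proof}

We shall use two known results. The first is the Lebeau--Robbiano argument \cite{LR}, in the form given by Miller \cite{Mi}.

\begin{lemma}\label{LR}
For any nonnegative self-adjoint operator on $L^2(\Omega)$ and $0<\sigma<2$, inequality \eqref{spec} implies \eqref{cost}.
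\end{lemma}

The second is propagation of smallness for analytic functions.

\begin{lemma}\label{small}
Given $R\ge2$, $0<\delta_0\le1$ and $\epsilon>0$, there are $C,\vartheta>0$ with the following property. Let $F$ be holomorphic with $|F|\le1$ on $\{s\in\C^n:|\re s|<3R,\ |\im s|<\delta_0\}$. Let $E$ be a measurable subset of the real ball $B_R$ with $|E|\ge\epsilon$. Then
\[
|F(s)|\le C\|F\|_{L^2(E)}^\vartheta\qquad\mbox{for }|\re s|\le R-1,\ |\im s|\le\delta_0/2 .
\]
\end{lemma}

For real $s\in B_R$ this is Vessella's theorem \cite{Ve}; see also \cite{AEWZ}. The complex case follows from the two-constants theorem applied to $\tau\mapsto F(\re s+\tau\im s)$ in the upper half of the disc $|\tau|<2$.

\section{Estimates on complex contours}

We use the coordinates $s_j=\log(x_j/(1-x_j))$, which identify $\Omega$ with $\R^n$. From now on $\partial_j=\partial/\partial s_j$. Then
\[
dx=m\,ds,\qquad m=\prod_jx_j(1-x_j),\qquad q(u)=\sum_j\int r_j^{-2}|\partial_ju|^2\,dx .
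\]
Integrals are with respect to $dx$ unless stated otherwise. For $b\in\R^n$ let $Q(b)=b+(-1,1)^n$ and $[u]_b=\|u\|_{L^2(Q(b),ds)}$. By \eqref{point}, $|s|\le C\log H$ on $G$. We fix a smooth function $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. In quantitative estimates, constants do not depend on $\lambda$, on the functions estimated, or on the parameters $b$ and $\zeta$ below.

\subsection{Continuation of eigenfunctions}

The functions $\log x_j$ and $\log(1-x_j)$ of $s_j$ extend holomorphically to $\C\setminus\{it:t\in\R,\ |t|\ge\pi\}$. Their derivatives are bounded on $D=\{|\im s_j|\le1\}\cup\{|\re s_j|\ge1\}$.

Let $\chi_1,\dots,\chi_n$ be smooth real functions which are bounded together with their first derivatives, and put
\[
\Phi_\zeta(s)_j=s_j+\zeta_j\chi_j(s_j).
\]
Let $U\subset\C^n$ be a bounded convex open neighborhood of $0$ such that $|\zeta_j\chi_j'|\le\frac12$ and $\Phi_\zeta(\R^n)\subset D^n$ for $\zeta\in U$. The functions
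\[
J_\zeta=\frac{m\circ\Phi_\zeta}{m}\prod_j(1+\zeta_j\chi_j'),\qquad c_{k,\zeta}=\Big(\frac{r_k}{(r_k\circ\Phi_\zeta)(1+\zeta_k\chi_k')}\Big)^2
\]
are holomorphic in $\zeta$. They and their reciprocals are bounded on $U\times\R^n$. Define on $V$ the bilinear form
\[
q_\zeta(u,\varphi)=\sum_k\int J_\zeta\,c_{k,\zeta}\,r_k^{-2}\,\partial_ku\,\partial_k\varphi .
\]
For real $\zeta\in U$, the map $u\mapsto u_\zeta=u\circ\Phi_\zeta$ is an automorphism of $V$. For $u\in E_\lambda$, a change of variables and the chain rule give
\begin{equation}\label{def}
q_\zeta(u_\zeta,\varphi)=\int J_\zeta(\cA u)_\zeta\,\varphi\quad(\varphi\in V),\qquad \frac{\partial u_\zeta}{\partial\zeta_j}=\frac{\chi_j}{1+\zeta_j\chi_j'}\,\partial_ju_\zeta .
\end{equation}

By a \emph{phase factor} we mean a function $g_\zeta=\exp(i\gamma_0+\sum_j\gamma_j\zeta_j\chi_j)$ with real constants $\gamma_0,\dots,\gamma_n$, where for $j\ge1$ we require $\gamma_j=0$ unless $\chi_j'$ has compact support. Since $a_j\le1$, multiplication by $g_\zeta$ is bounded on $V$.

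\begin{proposition}\label{cont}
Suppose that, for some phase factor and some constants $c>0$ and $C_0\ge0$,
\begin{equation}\label{garding}
\re q_\zeta(u,g_\zeta\bar u)\ge cq(u)-C_0\|u\|^2\qquad(u\in V,\ \zeta\in U).
\end{equation}
Then for every $u\in E_\lambda$ the map $\zeta\mapsto u_\zeta$ extends holomorphically from $U\cap\R^n$ to $U$, with values in $V$. The identities \eqref{def} hold on $U$.
\end{proposition}

\begin{proof}
We may assume that $\cA u=\lambda'u$. For $0\le t\le1$ define
\[
B_{\zeta,t}(Y,\varphi)=q_{t\zeta}(Y,g_{t\zeta}\varphi)-\lambda'\int J_{t\zeta}g_{t\zeta}Y\varphi-\sum_j\int\frac{\zeta_j\chi_j}{1+t\zeta_j\chi_j'}\,\partial_jY\,\varphi .
\]
By \eqref{point}, the last sum is at most $Cq(Y)^{1/2}\|h^{\kappa-1}\varphi\|$ in modulus. Since $\kappa-1<\theta$, \eqref{H1} gives $\|h^{\kappa-1}\varphi\|\le\epsilon q(\varphi)^{1/2}+C_\epsilon\|\varphi\|$ for every $\epsilon>0$. So $B_{\zeta,t}$ is bounded on $V\times V$, and $\re B_{\zeta,t}(Y,\bar Y)\ge\frac c2q(Y)-C'\|Y\|^2$ for some $C'$.

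By Lions' theorem on nonautonomous forms \cite[Chapter 3]{LiM}, the map $Y\mapsto(\partial_tY+B_{\zeta,t}(Y,\cdot),Y(0))$ is an isomorphism from $L^2(0,1;V)\cap H^1(0,1;V')$ onto $L^2(0,1;V')\times L^2(\Omega)$. It depends holomorphically on $\zeta$. Hence the preimage $Y^\zeta$ of $(0,u)$ is holomorphic in $\zeta$, and so is $Y^\zeta(1)\in L^2(\Omega)$.

For real $\zeta$, the function $t\mapsto u_{t\zeta}$ is bounded in $V$ and smooth in the interior. By \eqref{def}, the first two terms of $B_{\zeta,t}(u_{t\zeta},\varphi)$ cancel, and the third equals $-\int\partial_tu_{t\zeta}\,\varphi$ for $\varphi\in C_0^\infty$. Thus $Y^\zeta(t)=u_{t\zeta}$, and $Y^\zeta(1)$ extends $u_\zeta$.

By the Lax--Milgram theorem, the problem
\[
q_\zeta(\tilde u,g_\zeta\varphi)+C_0\int\tilde u\varphi=\int(\lambda'J_\zeta g_\zeta+C_0)Y^\zeta(1)\varphi\qquad(\varphi\in V)
\]
has a unique solution $\tilde u\in V$, holomorphic in $\zeta$. It equals $u_\zeta$ for real $\zeta$, so it is the required extension. The identities \eqref{def} persist by the identity theorem.
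\end{proof}

To treat a sum $u\in E_\lambda$ like one eigenfunction, we introduce the $\ell^2$-valued function
\[
\mathbf u=\big((\cA/2\lambda)^lu\big)_{l\ge0}.
\]
It is a finite combination of eigenfunctions with coefficients in $\ell^2$, and $\|\mathbf u\|\le2\|u\|$. Since $\cA$ acts on it as $2\lambda$ times a shift,
\begin{equation}\label{shift}
|(\cA\mathbf u)_\zeta|\le2\lambda|\mathbf u_\zeta|\quad\mbox{pointwise}.
\end{equation}

\begin{lemma}\label{gron}
Suppose that \eqref{garding} holds with $C_0=0$, and that $|\chi_j|r_j\le\ell_jh^{\kappa_j-1}$ for some constants $\ell_j$. Then
\[
\|u_\zeta\|\le2\exp\Big(C\sum_j|\zeta_j|\ell_jH^{\kappa_j}\Big)\|u\|\qquad(u\in E_\lambda,\ \zeta\in U),
\]
where $C$ depends only on $\alpha$, $\theta$, $c$ and $\sup|J_\zeta g_\zeta|$.
\end{lemma}

\begin{proof}
Test \eqref{def} componentwise with $g_\zeta\overline{\mathbf u_\zeta}$. By \eqref{shift}, $q(\mathbf u_\zeta)\le C\lambda\|\mathbf u_\zeta\|^2$. The second identity in \eqref{def} and \eqref{H2} now give
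\[
\Big|\frac d{dt}\|\mathbf u_{t\zeta}\|^2\Big|\le4\sum_j|\zeta_j|\,q(\mathbf u_{t\zeta})^{1/2}\|\chi_jr_j\mathbf u_{t\zeta}\|\le C\sum_j|\zeta_j|\ell_jH^{\kappa_j}\|\mathbf u_{t\zeta}\|^2 .
\]
Integrate over $0\le t\le1$.
\end{proof}

\begin{corollary}\label{tube}
There is $\delta_0\in(0,1]$, independent of $\lambda$, such that every $u\in E_\lambda$ extends holomorphically to $|\im s|<\delta_0$, with
\[
|u(s)|\le\exp\big(CH^\kappa+C|\re s|\big)\|u\| .
\]
\end{corollary}

\begin{proof}
Take $\chi_j=1$ and $g_\zeta=1$. Since $J_\zeta c_{k,\zeta}=1+O(|\zeta|)$, Lemma \ref{gron} applies on a small polydisc, with $\ell_j=1$. Cauchy's inequalities give $\|\partial^lu\|\le l!\,C^{|l|}e^{CH^\kappa}\|u\|$ for all multi-indices $l$. The claim follows from the Sobolev embedding on unit cubes and the bound $m\ge ce^{-C|s|}$.
\end{proof}

\subsection{Leaving the vertex}

Let $O=\{s:\max_js_j\ge0\}$.

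\begin{lemma}\label{rellich}
The constant $K_0$ can be fixed so that the following holds for large $\lambda$. Let $u\in E_\lambda$ be real with $\|u\|=1$. Then there are $0\le t\le CH^{\kappa-1}$ and $b^0\in O\cap G$ such that $[y]_{b^0}\ge H^{-1}$, where $y$ is one of the functions
\[
\cos(t\sqrt{\cA})u,\qquad \cA^{-1/2}\sin(t\sqrt{\cA})u .
\]
\end{lemma}

\begin{proof}
In this proof $\nabla$ and $\Div$ refer to $x$. Let $Z=\sum_jZ_j\partial_{x_j}$ with $Z_j=w_jx_j\chi_0(s_j)$. The functions $n_k=\partial_{x_k}Z_k-\frac12Z\log a_k$ are bounded. Where $\max s_j\le1$, they equal $\frac12(Mw)_k=1$.

Apply Proposition \ref{cont} with $\chi_j=\chi_0(s_j)/(1-x_j)$, $g_\zeta=1$ and a small set $U$. For real $y\in E_\lambda$ it shows that $Zy=\frac d{d\tau}y_{\tau w}|_{\tau=0}$ belongs to $V$. Differentiating the identities $q_{\tau w}(y_{\tau w},y_{\tau w})=q(y)$ and $\int J_{\tau w}y_{\tau w}^2=\int y^2$ at $\tau=0$, we find
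\begin{equation}\label{virial}
q_0(y,Zy)=\sum_k\int\big(n_k-\tfrac12\Div Z\big)a_k|\partial_{x_k}y|^2,\qquad \int yZy=-\frac12\int y^2\Div Z .
\end{equation}

Put $\psi_1=\prod_j\chi_0(s_j+1)$, and choose $K_1\ge0$ so that $n_k+K_1(1-\psi_1)\ge1$ for all $k$. The function $F=\frac12\Div Z-\frac12+K_1(1-\psi_1)$ is smooth on $\overline\Omega$ and constant outside $O$. Let $Y(t)=\cA^{-1/2}\sin(t\sqrt{\cA})u$, so that $\|Y_t\|^2+q(Y)=1$. Set
\[
\mathcal I(t)=\int Y_t\,(ZY+FY).
\]
Since $Y_{tt}=-\cA Y$, \eqref{virial} gives
\begin{align*}
\mathcal I'&=-\sum_k\int\big(n_k-\tfrac12+K_1(1-\psi_1)\big)a_k|\partial_{x_k}Y|^2\\
&\qquad+\int\big(K_1(1-\psi_1)-\tfrac12\big)Y_t^2-\int YA\nabla Y\cdot\nabla F\\
&\le-\tfrac12+K_1\|Y_t\|_{L^2(O)}^2+C\|Y\|_{L^2(O)} .
\end{align*}
On the other hand, $|\mathcal I|\le C\sum_j\|r_jY_t\|+C\le CH^{\kappa-1}$ by \eqref{point} and \eqref{H2}. Hence $\mathcal I'(t)\ge-\frac14$ for some $t\le CH^{\kappa-1}$. For this $t$, one of the functions $y=Y_t(t)$ and $y=Y(t)$ satisfies $\|y\|_{L^2(O)}\ge c_0$, with $c_0>0$ independent of $\lambda$ and $K_0$.

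In both cases $q(y)\le\lambda$. By \eqref{H3}, we can fix $K_0$ so that $\|y\|_{L^2(O\cap G)}\ge c_0/2$. The set $O\cap G$ is covered by $C(\log H)^n$ cubes $Q(b)$ with centers in $O\cap G$. Since $m\le1$, one of them has the required property.
\end{proof}

\subsection{Rotations by large angles}

We treat three cases together. Put $\mu=H^\sigma$, where $\sigma$ and the exponents $\nu_j$ are as follows.
\[
\begin{array}{c|l|c|c}
\mbox{Case}&\mbox{Hypotheses besides (D)}&\nu_j\mbox{ for }j\in S_-&\nu_j\mbox{ for }j\in S_+\\ \hline
\mathrm{I}&\sigma>\kappa&(S_-=\emptyset)&\kappa_j/\sigma\\
\mathrm{II}&\sigma>\kappa^*,\ \alpha_{jj}\ne1\mbox{ for all }j&w_j/\sigma&\kappa_j/\sigma\\
\mathrm{III}&\sigma>\kappa,\ \alpha\mbox{ of type (a)}&\kappa/(\sigma p_j)&\kappa/\sigma
\end{array}
\]
Here $S_-$ and $S_+$ are disjoint sets of indices. They will consist of coordinates $x_j$ that are close to $0$ and to $1$, respectively. Let $S=S_-\cup S_+$, let $\varepsilon_j=1$ on $S_-$ and $\varepsilon_j=-1$ on $S_+$, and put
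\[
X_j(b)=\exp(\varepsilon_jb_j/\nu_j)\qquad(j\in S).
\]
In Case III we also use $W=\prod_jx_j^{\beta_j}$. In that case, by the definition of $\rho_j$ and \eqref{point},
\begin{equation}\label{W}
\rho_j=x_j^{p_j}W^{-1/2},\qquad\mbox{and}\qquad W^{-1/2}\le Ch^{\kappa-1}\ \mbox{ where }\max_js_j\ge-3 .
\end{equation}

Let $\delta\in(0,1)$ be small, and let $b\in\R^n$ satisfy $\varepsilon_jb_j<-3/\delta$ for $j\in S$. We take $\chi_j=0$ for $j\notin S$, ignore the corresponding $\zeta_j$, and set
\begin{equation}\label{family}
\begin{gathered}
\chi_j(s_j)=\varepsilon_j\chi_0\big(\delta\varepsilon_j(s_j-b_j)\big)\qquad(j\in S),\\
U=\big\{\zeta\in\C^S:\ |\re\zeta_j|<\delta,\ -\delta<\im\zeta_j<\tfrac\pi2\nu_j+\delta\big\}.
\end{gathered}
\end{equation}
On $Q(b)$, the map $\Phi_\zeta$ is the translation by $(\varepsilon_j\zeta_j)_{j\in S}$.

\begin{lemma}\label{type}
There is $\delta>0$, depending only on $\alpha$ and $\sigma$, with the following property. Suppose in addition that $|b|\le C_1\log H$, $\max_jb_j\ge0$ and $X_j(b)\ge c_1/\mu$ for $j\in S$. Then Proposition \ref{cont} applies to \eqref{family}, and
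\begin{equation}\label{exptype}
[u_\zeta]_b\le H^C\exp\Big(C\mu\sum_{j\in S}|\zeta_j|X_j(b)\Big)\|u\|\qquad(u\in E_\lambda,\ \zeta\in U).
\end{equation}
The constant $C$ may depend on $c_1$ and $C_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: ellipticity.} Put $\eta_j=\zeta_j|\chi_j|$ for $j\in S$. On $\supp\chi_j$ we have $\varepsilon_js_j\le-1/\delta$. There $\Phi_\zeta$ multiplies the smaller of $x_j$ and $1-x_j$ by $e^{\eta_j+O(\delta)}$, and the larger by $e^{O(\delta)}$. Also $|\chi_j'|\le C\delta$. Choose
\[
g_\zeta=\exp\Big(i\gamma_0-\sum_{j\in S}\eta_j-\sum_{j\in S_-}\beta_j\eta_j\Big).
\]
Since $r_k^{-2}=a_k/(x_k(1-x_k))^2$, we obtain
\[
g_\zeta J_\zeta c_{k,\zeta}=\exp\Big(i\gamma_0-2\sum_{j\in S}P_{kj}\eta_j+O(\delta)\Big).
\]
Here $P_{kk}=p_k$ for $k\in S_-$, $P_{kk}=1$ for $k\in S_+$, $P_{kj}=\frac12(\beta_j-\alpha_{kj})$ for $j\in S_-\setminus\{k\}$, and the other entries vanish. All entries are nonnegative.

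Let $\Pi=\kappa/\sigma$ in Cases I and III, and $\Pi=\kappa^*/\sigma$ in Case II. Then
\[
\sum_jP_{kj}\nu_j\le\Pi<1\qquad\mbox{for all }k.
\]
Indeed, $P$ is diagonal in Cases I and III, and in Case II this follows from \eqref{ident}. With $\gamma_0=\pi\Pi/2$, the argument of $g_\zeta J_\zeta c_{k,\zeta}$ is at most $\pi\Pi/2+O(\delta)$ in absolute value, and its modulus is $1+O(\delta)$. Since $|\partial_kg_\zeta|\le C\delta\mathbf 1_{\supp\chi_k'}$, for small $\delta$ we get
\[
\re q_\zeta(u,g_\zeta\bar u)\ge cq(u)-C\delta^2\sum_{k\in S}\|\mathbf 1_{\supp\chi_k'}u/r_k\|^2\qquad(u\in V),
\]
with $c$ and $C$ independent of $\delta$ and $b$. By \eqref{H1}, we can fix $\delta$ so that the terms with $k\in S_+$ are absorbed, and in Case II also those with $k\in S_-$.

\emph{Step 2: Cases I and II.} Now \eqref{garding} holds with $C_0=0$. On $\supp\chi_j$, the smaller of $x_j$ and $1-x_j$ is at most $Ce^{-|b_j|}=CX_j^{\nu_j}$, where $X_j=X_j(b)$. So \eqref{point} gives $|\chi_j|r_j\le CX_j^{\kappa_j/\sigma}h^{\kappa_j-1}$. Moreover
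\[
X_j^{\kappa_j/\sigma}H^{\kappa_j}=(\mu X_j)^{\kappa_j/\sigma}\le C\mu X_j .
\]
Since $m\ge H^{-C}$ on $Q(b)$, Lemma \ref{gron} gives \eqref{exptype}.

\emph{Step 3: a rough bound in Case III.} Let $k\in S_-$. On $\supp\chi_k'$ we have $x_k\ge ce^{b_k}$, so \eqref{W} gives $r_k^{-2}\le CWX_k^{-2\kappa/\sigma}\le CH^{2\kappa}W$. Therefore
\[
\re q_\zeta(u,g_\zeta\bar u)\ge cq(u)-CH^{2\kappa}\|W^{1/2}u\|^2\qquad(u\in V),
\]
and Proposition \ref{cont} applies.

Let $\psi=\prod_j\chi_0(s_j+4)$. Then $\psi=1$ where $\max s_j\le-3$, $\psi=0$ on $Q(b)$, and $r_k^{-1}\le CW^{1/2}$ on $\supp\partial_k\psi$. For $K\ge0$ put $\mathbf v=e^{-KH^\kappa\psi}\mathbf u_\zeta$. Testing \eqref{def} with $g_\zeta e^{-2KH^\kappa\psi}\overline{\mathbf u_\zeta}$, and using \eqref{shift} and Young's inequality, we get
\begin{equation}\label{energy}
q(\mathbf v)\le C\lambda\|\mathbf v\|^2+C_KH^{2\kappa}\|W^{1/2}\mathbf v\|^2 .
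\end{equation}
First take $K=0$, and put $\mathcal N(t)^2=\lambda\|\mathbf u_{t\zeta}\|^2+H^{2\kappa}\|W^{1/2}\mathbf u_{t\zeta}\|^2$. Then $q(\mathbf u_{t\zeta})\le C\mathcal N^2$. By \eqref{def}, \eqref{H2} and the bound $r_jW\le W^{1/2}$,
\[
|(\mathcal N^2)'|\le C\mathcal N\sum_j\big(\lambda\|r_j\mathbf u_{t\zeta}\|+H^{2\kappa}\|r_jW\mathbf u_{t\zeta}\|\big)\le CH^\kappa\mathcal N^2 .
\]
As $\mathcal N(0)\le CH^\kappa\|u\|$, there is a constant $K$ such that
\begin{equation}\label{rough}
\sqrt\lambda\,\|\mathbf u_\zeta\|\le e^{KH^\kappa}\|u\|\qquad(\zeta\in U).
\end{equation}

\emph{Step 4: the precise bound in Case III.} Use this $K$ in \eqref{energy}. By \eqref{rough}, the set $\{\psi=1\}$ contributes at most $\|u\|^2$ to $\lambda\|\mathbf v\|^2$. On $\{\psi<1\}$ we have, for every $\epsilon>0$,
\[
\lambda\le\epsilon h^{2\theta}+C_\epsilon H^{2\kappa}W .
\]
Indeed, if $\lambda>\epsilon h^{2\theta}$, then $h\le C_\epsilon H$, and \eqref{W} gives $\lambda/W\le C_\epsilon H^{2\kappa}$. Taking $\epsilon$ small and using \eqref{H1}, we obtain
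\[
q(\mathbf v)\le CH^{2\kappa}\mathcal M^2,\qquad\mbox{where }\mathcal M^2=\|W^{1/2}\mathbf v\|^2+\|u\|^2 .
\]
It follows that $\|e^{-KH^\kappa\psi}r_j^{-1}\partial_j\mathbf u_\zeta\|\le CH^\kappa\mathcal M$. By \eqref{W}, we also have $|\chi_j|r_jW^{1/2}\le CX_j^{\kappa/\sigma}$. Replacing $\zeta$ by $t\zeta$ and using \eqref{def}, we find
\[
\Big|\frac d{dt}\mathcal M^2\Big|\le C\sum_{j\in S}|\zeta_j|H^\kappa X_j^{\kappa/\sigma}\mathcal M^2\le C\mu\sum_{j\in S}|\zeta_j|X_j\,\mathcal M^2 .
\]
At $t=0$ we have $\mathcal M\le3\|u\|$. On $Q(b)$ we have $\psi=0$ and $Wm\ge H^{-C}$. This proves \eqref{exptype}.
\end{proof}

\begin{proposition}\label{move}
Let $\lambda$ be large, and let $y$ and $b^0$ be as in Lemma \ref{rellich}. Then there is $b^1\in\R^n$ such that
\[
[y]_{b^1}\ge e^{-C\mu\log\mu},\qquad |b^1|\le C\log H,\qquad 0\le\max_jb_j^1\le C .
\]
In Cases II and III, moreover, $|b^1|\le C$.
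\end{proposition}

\begin{proof}
Fix $\tau_1>0$ so that $(3\tau_1)^\nu<e^{-3/\delta}$ for every exponent $\nu$ in the table. Let $S_+$ be the set of $j$ with $b_j^0>0$ and $e^{-|b_j^0|/\nu_j}\le\tau_1$, where $\nu_j$ is taken from the last column. In Cases II and III, define $S_-$ in the same way from the indices with $b_j^0<0$ and the preceding column. If $S$ is empty, take $b^1=b^0$.

Otherwise, we claim that $X_j(b^0)\ge2\tau_0$ for $j\in S$, where $\tau_0=c/\mu$ and $c>0$ is small. This follows from $b^0\in O\cap G$. For $j\in S_+$ use $1-x_j\ge H^{-\kappa_j}$. For $j\in S_-$ use $x_j\ge H^{-w_j}$ in Case II, and $x_j^{p_j}=\rho_jW^{1/2}\ge cH^{-\kappa}$ in Case III.

Consider the points $b$ with $b_j=b_j^0$ for $j\notin S$ and $\tau_0/2<X_j(b)<3\tau_1$ for $j\in S$. Lemma \ref{type} applies to each of them. The function $y_\zeta(b+\cdot)$ extends the map
\[
(s_j)_{j\in S}\longmapsto y(s+\cdot)\in L^2(Q(0),ds)
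\]
holomorphically to the set $\{s_j=b_j+\varepsilon_j\zeta_j:\zeta\in U\}$, the other coordinates being fixed at $b_j^0$. If two such sets meet, their intersection is convex and contains an open set of real points. Hence these extensions agree.

Let $\Delta=\{|\tau|<\tau_1,\ \re\tau>0\}$, and for $j\in S$ put
\[
\xi_j(\tau)=X_j(b^0)-\tau_0+\tau,\qquad s_j(\tau)=\varepsilon_j\nu_j\log\xi_j(\tau).
\]
Put $s_j(\tau)=b_j^0$ for $j\notin S$. On $\overline\Delta$ we have $\tau_0\le|\xi_j|\le2\tau_1$ and $|\arg\xi_j|<\pi/2$. So $F(\tau)=y(s(\tau)+\cdot)$ is holomorphic near $\overline\Delta\cap\{\im\tau\ge0\}$. It is real for real $\tau$, and therefore extends by reflection to a neighborhood of $\overline\Delta$.

Apply \eqref{exptype} with $b=\re s(\tau)$ and $\zeta_j=i\nu_j\arg\xi_j(\tau)$. Since $|\xi_j||\arg\xi_j|\le\frac\pi2|\im\tau|$ and $\|y\|\le C$, the subharmonic function $\phi=\log\|F\|_{L^2(Q(0),ds)}$ satisfies
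\[
\phi(\tau)\le C\log\mu+C\mu|\tau|\quad\mbox{on }\overline\Delta,\qquad \phi(\tau_0)\ge-\log\mu .
\]
Let $L=[\tau_1/3,\tau_1/2]$, and let $\varpi$ be the harmonic measure of $\Delta\setminus L$ at $\tau_0$. Hopf's lemma gives $\varpi(L)\ge c\tau_0$. Comparison with half-discs gives $\varpi(\{|\tau|\ge r\})\le C\tau_0/r$, and hence $\int|\tau|\,d\varpi\le C\tau_0\log\mu$. If $\max_L\phi<0$, then
\[
-\log\mu\le\int\phi\,d\varpi\le C\log\mu+c\tau_0\max_L\phi .
\]
So in any case $\phi(\tau)\ge-C\mu\log\mu$ for some $\tau\in L$. The real point $b^1=s(\tau)$ has all the stated properties.
\end{proof}

\subsection{Proof of the positive results}

\begin{proof}[Proof of Theorems \ref{TH1} and \ref{TH2}]
By Lemma \ref{LR} it suffices to prove \eqref{spec}. We may assume that $\lambda$ is large and that $u\in E_\lambda$ is real with $\|u\|=1$. Suppose first that we are in one of Cases I--III, and take $y$ and $b^1$ from Lemma \ref{rellich} and Proposition \ref{move}.

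\emph{Step 1: from $y$ back to $u$.} We have $[y]_{b^1}\ge e^{-k_0}$, where $k_0=C\mu\log\mu$. Write $y=\sum_{k\ge0}d_k\cA^ku$. Then $|d_k|\le T_0^{2k+1}/(2k)!$, with $T_0=CH^{\kappa-1}\ge1$. Also $T_0\sqrt\lambda\le C\mu$ and $[\cA^ku]_{b^1}\le H^C\lambda^k$. So for large $\lambda$ the terms with $k>k_0$ contribute at most
\[
H^C\sum_{k>k_0}\frac{(C\mu)^{2k}}{(2k)!}\le\frac12e^{-k_0}.
\]
Since $\sum|d_k|\le e^{C\mu}$, there is $k\le k_0$ with $[\cA^ku]_{b^1}\ge e^{-Ck_0}$.

Let $\widetilde Q$ be the complex $\delta_0/2$-neighborhood of $Q(b^1)$. The coefficients of $\cA=-m^{-1}\sum_j\partial_j(mr_j^{-2}\partial_j)$ are holomorphic and bounded by $H^C$ on $\widetilde Q$. Cauchy's inequalities on $k$ nested neighborhoods give $\sup_{Q(b^1)}|\cA^ku|\le(H^Ck_0^2)^k\sup_{\widetilde Q}|u|$. Therefore
\begin{equation}\label{lower}
\sup_{\widetilde Q}|u|\ge e^{-C\mu\log^2\mu}.
\end{equation}

\emph{Step 2: reaching $\omega$.} We claim that, in the coordinates $s$, the set $\omega$ contains a set $E$ of measure at least $c$ lying within distance $C$ of $b^1$. In Cases II and III this holds for any $\omega$ of positive measure, since $|b^1|\le C$.

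In Case I, suppose that $\omega$ touches the axes. We have $\max_jb_j^1=b_k^1\in[0,R_0]$ for some $k$ and a constant $R_0$. There are $s_k^*\in\R$ and $\epsilon,R_1>0$, depending only on $\omega$, such that
\[
\omega\supset\{|s_k-s_k^*|<\epsilon,\ \ s_j<-R_1\mbox{ for }j\ne k\}.
\]
We take $E=\{|s_k-s_k^*|<\epsilon,\ |s_j-b_j^1+R_0+R_1+1|<1\mbox{ for }j\ne k\}$.

By Corollary \ref{tube}, Lemma \ref{small} applies to $e^{-C\mu}u(b^1+\cdot)$ with a fixed $R$. Using \eqref{lower} and $m\ge H^{-C}$ on $E$, we conclude that
\[
\|u\|_{L^2(\omega)}\ge e^{-C\mu\log^2\mu},\qquad \mu=K_0^\sigma\lambda^{\sigma/(2\theta)} .
\]
Here $\theta$ may be arbitrarily close to $1$, and $\sigma$ arbitrarily close to $\kappa$, or to $\kappa^*$ in Case II. Thus Case I proves Theorem \ref{TH1}, and Case II proves Theorem \ref{TH2}(ii). Case III, and Case II together with \eqref{typeb}, prove Theorem \ref{TH2}(i) when there is one block.

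\emph{Step 3: several blocks.} If $\alpha$ is block diagonal, so is $N$. Hence every block satisfies \eqref{D}, with an exponent at most $\kappa$. Products of eigenfunctions of the blocks form an eigenbasis of $\cA$. So $E_\lambda$ lies in the tensor product of the spaces $E_\lambda$ of the blocks. Applying \eqref{spec} in each group of variables in turn gives
\[
\|u\|\le\exp(C\lambda^{\sigma/2})\|u\|_{L^2((1/4,3/4)^n)}\qquad\mbox{for every }\sigma\in(\kappa,2).
\]
Choose $\theta\ge\kappa/\sigma$, so that $H^\kappa\le C\lambda^{\sigma/2}$. Corollary \ref{tube} and Lemma \ref{small} then allow us to replace $(1/4,3/4)^n$ by $\omega$.
\end{proof}

\subsection{Proof of the negative results}\label{neg}

Here \eqref{D} is not assumed, and we return to the coordinates $x$.

\begin{proof}[Proof of Theorem \ref{TH3}]
Fix a pair $(i,v)$ allowed in \eqref{kappa}, and put $k=1+\frac12(\alpha v)_i$. We shall prove that
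\begin{equation}\label{low}
C_T\ge cT^{-1/2}\exp\big(c\lambda^{k/2}-CT\lambda\big)\qquad\mbox{for all }T>0,\ \lambda\ge1,
\end{equation}
with $c$ and $C$ independent of $T$ and $\lambda$.

\emph{Step 1: analyticity in $x_i$.} Let $x_*=(1+d)/2$, and let $\eta\in C_0^\infty(d,1)$ be real and equal to $1$ near $x_*$. Put $\Psi_\zeta(x)=x+\zeta\eta(x_i)e_i$. Let $f\in L^2(\Omega)$ vanish outside $\omega$, with $\|f\|=1$. Let $p\in\C\setminus\{0\}$ with $|\arg p|\le3\pi/4$. For small real $\zeta$, the function $Y=((p+\cA)^{-1}f)\circ\Psi_\zeta$ belongs to $V$ and solves
\[
\int(1+\zeta\eta')\Big(pY\varphi+\sum_j\tilde c_{j,\zeta}\,a_j\,\partial_{x_j}Y\,\partial_{x_j}\varphi\Big)=\int f\varphi\qquad(\varphi\in V).
\]
The coefficients $\tilde c_{j,\zeta}(x_i)$ are holomorphic in $\zeta$ and equal to $1+O(|\zeta|)$. Also $|p\|Y\|^2+q(Y)|\ge c(|p|\|Y\|^2+q(Y))$. By the Lax--Milgram theorem, $Y$ extends holomorphically to a fixed disc in $\zeta$, with $\|Y\|\le C/|p|$.

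Insert this in the Dunford integral for $e^{-t\cA}$, taken over the rays $\arg p=\pm3\pi/4$ and an arc of the circle $|p|=1/t$. We find that $(e^{-t\cA}f)\circ\Psi_\zeta$ extends holomorphically to the same disc, with norm at most $C$ for all $t>0$. Write $x'=(x_j)_{j\ne i}$, and let $g(x')$ have norm $1$ in $L^2$. Near $x_*$ the map $\Psi_\zeta$ is a translation. So, as in Corollary \ref{tube}, the function
\[
F(\tau)=\int(e^{-t\cA}f)(x',x_*+\tau)\,g(x')\,dx'
\]
extends holomorphically to a fixed disc $|\tau|<2\epsilon$, with $|F|\le C$. We may assume that $2\epsilon<(1-d)/2$.

\emph{Step 2: a wave packet.} Take $g_0\in C_0^\infty(0,1)$ of norm $1$, and $\chi\in C_0^\infty(-2\epsilon,2\epsilon)$ equal to $1$ on $[-\epsilon,\epsilon]$. With $\xi=\lambda^{k/2}$ and $\tau=x_i-x_*$, put
\[
g(x')=\prod_{j\ne i}\lambda^{v_j/4}g_0(\lambda^{v_j/2}x_j),\qquad u(x)=g(x')\chi(\tau)e^{\xi(\mathrm i\tau-\tau^2)},
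\]
where $\mathrm i$ is the imaginary unit. Then $\|u\|\ge c\xi^{-1/4}$. On the support of $u$ we have $a_j\le\lambda^{-(\alpha v)_j/2}$ for all $j$. Hence
\[
\frac{q(u)}{\|u\|^2}\le C\sum_{j\ne i}\lambda^{(Mv)_j/2}+C\xi^2\lambda^{-(\alpha v)_i/2}\le C\lambda .
\]
Jensen's inequality for the spectral measure of $u$ gives $\|e^{-T\cA}u\|\ge c\xi^{-1/4}e^{-CT\lambda}$.

On the other hand,
\[
\int_\Omega(e^{-t\cA}u)f\,dx=\int F(\tau)\chi(\tau)e^{\xi(\mathrm i\tau-\tau^2)}\,d\tau .
\]
Replace the segment $[-\epsilon,\epsilon]$ by the upper semicircle of radius $\epsilon$. On the resulting path, $\re(\mathrm i\tau-\tau^2)\le-\epsilon^2$. Taking the supremum over $f$, we get $\|e^{-t\cA}u\|_{L^2(\omega)}\le Ce^{-\epsilon^2\xi}$ for all $t>0$. Now \eqref{low} follows from \eqref{obs}.

\emph{Step 3: conclusion.} If $\kappa>2$, choose a pair with $k>2$ and let $\lambda\to\infty$ in \eqref{low}. If $\kappa\le2$, the supremum in \eqref{kappa} is attained, because it is the finite value of a linear program. So we may take $k=\kappa$. For $\kappa=2$, \eqref{low} gives $C_T=\infty$ when $T<c/C$. For $\kappa<2$, take $\lambda=(c'/T)^{2/(2-\kappa)}$ with $c'>0$ small.
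\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} J.~Aguilar and J.-M.~Combes. A class of analytic perturbations for one-body Schr\"odinger Hamiltonians. {\em Comm. Math. Phys.}, 22:269--279, 1971.

\bibitem{An} S.~B.~Angenent. Nonlinear analytic semiflows. {\em Proc. Roy. Soc. Edinburgh Sect. A}, 115:91--107, 1990.

\bibitem{AEWZ} J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang. Observability inequalities and measurable sets. {\em J. Eur. Math. Soc.}, 16(11):2433--2475, 2014.

\bibitem{AAF} F.~D.~Araruna, B.~S.~V.~Ara\'ujo, and E.~Fern\'andez-Cara. Carleman estimates for some two-dimensional degenerate parabolic PDEs and applications. {\em SIAM J. Control Optim.}, 57(6):3985--4010, 2019.

\bibitem{BCG} K.~Beauchard, P.~Cannarsa, and R.~Guglielmi. Null controllability of Grushin-type operators in dimension two. {\em J. Eur. Math. Soc.}, 16(1):67--101, 2014.

\bibitem{BP} R.~Buffe and K.~D.~Phung. A spectral inequality for degenerated operators and applications. arXiv:1803.07296.

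\bibitem{CMV08} P.~Cannarsa, P.~Martinez, and J.~Vancostenoble. Carleman estimates for a class of degenerate parabolic operators. {\em SIAM J. Control Optim.}, 47(1):1--19, 2008.

\bibitem{CMV16} P.~Cannarsa, P.~Martinez, and J.~Vancostenoble. Global Carleman estimates for degenerate parabolic operators with applications. {\em Mem. Amer. Math. Soc.}, 239, 2016.

\bibitem{Hu} W.~Hunziker. Distortion analyticity and molecular resonance curves. {\em Ann. Inst. H. Poincar\'e Phys. Th\'eor.}, 45:339--358, 1986.

\bibitem{Ko} A.~Koenig. Lack of null-controllability for the fractional heat equation and related equations. {\em SIAM J. Control Optim.}, 58(6):3130--3160, 2020.

\bibitem{LM} G.~Lebeau and I.~Moyano. Spectral inequalities for the Schr\"odinger operator. arXiv:1901.03513.

\bibitem{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. {\em Comm. Partial Differential Equations}, 20:335--356, 1995.

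\bibitem{LiM} J.-L.~Lions and E.~Magenes. {\em Non-homogeneous boundary value problems and applications}, volume~I. Springer, 1972.

\bibitem{LW} Y.~Liu and W.~Wu. Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications. arXiv:2612.46579.

\bibitem{Mi} L.~Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. {\em Discrete Contin. Dyn. Syst. Ser. B}, 14(4):1465--1485, 2010.

\bibitem{Ve} S.~Vessella. A continuous dependence result in the analytic continuation problem. {\em Forum Math.}, 11(6):695--703, 1999.

\bibitem{WHSY} W.~Wu, Y.~Hu, H.~Sun, and D.~Yang. Null controllability of $n$-dimensional parabolic equations degenerated on partial boundary. arXiv:2307.00287.

\bibitem{YGSZ} D.-H.~Yang, M.~Gu, G.~Shokor, and Y.~Zhou. Null controllability and lack of controllability for a two-dimensional completely degenerate parabolic equation. arXiv:2612.09809.

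\bibitem{YGZ} D.-H.~Yang, M.~Gu, and Y.~Zhou. Null controllability of a class of fully degenerate parabolic equations on the cube. arXiv:2611.38600.

\end{thebibliography}

\end{document}
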